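\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Aut}{\operatorname{Aut}}

\begin{document}

\title[Fourier Transforms on General Linear Groups]{The Computation of Fourier Transforms on Finite General Linear Groups in $O(|G|\log|G|)$ Operations}
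\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Fourier transform on $G=GL_n(\F_q)$, taken at a suitable complete set of irreducible unitary representations, can be computed in $O(|G|\log|G|)$ exact arithmetic operations with precomputed constants. The implied constant depends on neither $n$ nor $q$. This replaces the factor of order $(4q)^n$ in the bound of Maslen, Rockmore and Wolff by $O(n^2\log q)$. The algorithm multiplies only by constants of modulus at most $2$, and under that restriction it is optimal up to a constant factor. With unrestricted constants, a recent bound for abelian groups lowers the count to $O(n^2\sqrt{\log q}\,|G|)$. The main new ingredient is a fast algorithm for diagonalizing the Hecke algebra of the Gel'fand--Graev representation.
\end{abstract}

\maketitle

\section{Introduction}

The discrete Fourier transform (DFT) expands a function on a cyclic group of order $N$ in the characters of that group. The algorithm of Cooley and Tukey \cite{CT} and its descendants do this in $O(N\log N)$ operations. For an arbitrary finite group $G$ the characters are replaced by a complete set $\RR$ of inequivalent irreducible matrix representations. Following \cite{MRW}, we write $T_G(\RR)$ for the arithmetic complexity of the resulting transform, and
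$$C(G)=\min_{\RR}T_G(\RR).$$
A basic question is which groups satisfy $C(G)=O(|G|\log|G|)$. Baum proved this bound for supersolvable groups \cite{Baum}, and Clausen and Maslen came within a power of $\log|G|$ of it for the symmetric groups \cite{Clausen,Maslen}.

Groups of Lie type have been harder. Refining the separation of variables method of \cite{MR}, Maslen, Rockmore and Wolff \cite[Theorem 1.3]{MRW} obtained
\begin{equation}\label{old}
C(GL_n(\F_q))\le\frac{4^nq^{n+1}-q}{4q-1}\,|GL_n(\F_q)|.
\end{equation}
Hsu and Umans \cite{HU} then proved $C(G)=O(|G|^{\omega/2+\epsilon})$ for groups of Lie type, where $\omega$ is the exponent of matrix multiplication, and Umans \cite{Umans} extended this to all finite groups. The recently announced bound $\omega\le9/4$ \cite{OAIomega} makes the exponent $9/8+\epsilon$. This improves on \eqref{old} when $n$ is small and $q$ is large, but not when $n$ is large. Most recently, Q.~Cheng \cite{Cheng} reached $O(|G|\log|G|)$ for solvable groups and for $SL_2(\F_q)$ and $PSL_2(\F_q)$. A related quantum circuit for $GL_2(\F_q)$ appears in \cite{BPSGO}.

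We reach the same bound for the general linear groups of every rank. Throughout the paper logarithms are to base $2$, and the constants implied by $O(\cdot)$ in our results are absolute.

\begin{theorem}\label{main}
For every $n\ge1$ and every prime power $q$, the group $G=GL_n(\F_q)$ satisfies
$$C(G)=O(|G|\log|G|)=O(n^2\log q\cdot|G|).$$
\end{theorem}

Let $C_2(G)$ be the least number of additions, subtractions and multiplications by constants of modulus at most $2$ that suffice for a Fourier transform on $G$. Baum and Clausen \cite{BC} showed that $C_2(G)\ge\frac14|G|\log|G|$ for every finite group. Our algorithm obeys this restriction on the constants, and so determines the order of $C_2(G)$.

\begin{theorem}\label{bounded}
For $G=GL_n(\F_q)$ we have $C_2(G)=\Theta(|G|\log|G|)$, uniformly in $n$ and $q$.
\end{theorem}

With unrestricted constants the abelian DFT can be computed faster than $N\log N$ \cite{OAIdft}. Recent preprints of Alman and of Ye give $O(N\sqrt{\log N})$; see Theorem \ref{abelian}(ii). That bound is used for the next theorem and for neither of the first two.

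\begin{theorem}\label{unbounded}
With unrestricted constants, $C(G)=O(n^2\sqrt{\log q}\,|G|)$ for $G=GL_n(\F_q)$.
\end{theorem}

As in \cite{MRW}, these statements concern straight-line programs in exact arithmetic, and the work of finding the program and its constants is not counted. The implied constants are large. The representations are chosen to suit the algorithm, and we do not claim that they are adapted to the chain $GL_n>GL_{n-1}>\cdots$.

The factor $q^n$ in \eqref{old} comes from summing over cosets in that chain. We avoid the chain. Abelian transforms along the rows of the unitriangular group cut $\C[G]$ into pieces of dimension about $q^n$. These pieces are built from the commutative Hecke algebras of Gel'fand--Graev representations, and the problem becomes that of diagonalizing those algebras. Doing so with a dense matrix would again cost $q^n$ operations per entry. We show that $O(n^2\log q)$ suffice (Theorem \ref{bessel}).

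Several ingredients are known. The expansion along rows underlies the work of S.~Gel'fand \cite{Gelfand} and the theory of derivatives \cite{Zel}. The pieces on the diagonal are the unipotent Hecke algebras of Thiem \cite{Thiem}, whose description of their bases we adapt. The characters of the Gel'fand--Graev Hecke algebra are given by Bessel functions, for which there are formulas in \cite{Curtis,Zelingher}. In rank one such formulas drive the algorithm of \cite{Cheng}, which is the closest predecessor of ours. Sorting matrices by the submodule that a vector generates is a device of Bernstein \cite{Bernstein}, also used by S.~Cheng and Ng\^o \cite{CN}, and our sequence of Fourier transforms resembles the one in Laumon's construction \cite{Laumon}. What we add is a way to perform each of these transforms on only $O(q^n)$ stored values, and a proof that the nongeneric representations cost only $O(|G|)$ further operations.

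Section \ref{background} fixes the model of computation and recalls the representation theory we need. Section \ref{approach} describes the algorithm, and Section \ref{complexity} derives Theorems \ref{main}--\ref{unbounded} from it. The more technical proofs come afterwards. Section \ref{besselsec} treats the Hecke algebra, and Section \ref{counts} gives the dimension counts, which rest on an elementary estimate proved in the appendix. Section \ref{further} lists some open questions.

\section{Background}\label{background}

\subsection{Fourier transforms and operation counts}
We identify a function $f\colon G\to\C$ with $\sum_gf(g)g\in\C[G]$, and we give $\C[G]$ the inner product for which $G$ is an orthonormal basis.

\begin{definition}
The \textbf{Fourier transform} of $f$ at a complete set $\RR$ of inequivalent irreducible matrix representations is the list of matrices $\rho(f)=\sum_gf(g)\rho(g)$, $\rho\in\RR$. A \textbf{linear program} is a straight-line program whose instructions are additions, subtractions and multiplications by complex constants. Its \textbf{cost} is the number of instructions. It is \textbf{bounded} if all its constants have modulus at most $2$.
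\end{definition}

The quantity $T_G(\RR)$ of \cite{MRW} is the larger of the number of additions and the number of multiplications needed. It is therefore at most the cost of any linear program for the transform. In particular $C(G)\le C_2(G)$.

\begin{theorem}\label{abelian}
Let $A$ be an abelian group of order $N$.
\begin{itemize}
\item[(i)] \textup{(Baum, Clausen and Tietz \cite{BCT})} The DFT on $A$ has a bounded linear program of cost at most $8N\log N$.
\item[(ii)] \textup{(Alman; see Ye \cite[Theorem 14.2 and Section 14.3]{Ye})} The DFT on $A$ has a linear program of cost $O(N\sqrt{\log N})$.
\end{itemize}
\end{theorem}

We treat two settings at once. In the first, all programs are bounded and $\lambda=\log q$. In the second, constants are unrestricted and $\lambda=\sqrt{\log q}$. In both settings $\lambda\ge1$, and the following hold for $d\ge1$.
\begin{itemize}
\item[(C1)] The DFT on an abelian group of order $N\le q^d$ costs $O(d\lambda N)$. So do its unitary normalization and the inverse of that normalization.
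\item[(C2)] Multiplication by a constant of modulus at most $q^d$ costs $O(d\lambda)$.
\item[(C3)] An $N\times N$ matrix with entries of modulus at most $1$ costs at most $2N^2$.
\end{itemize}
In the first setting (C2) is obtained by repeated doubling.

\subsection{Frames}\label{frames}
Our data will be functions with many symmetries, and we store one value for each orbit.

\begin{definition}
A \textbf{frame} of a finite-dimensional Hilbert space $Z$ is a set of mutually orthogonal lines that span $Z$. The \textbf{coordinates} of a vector in a frame are taken with respect to a unit vector in each line.
\end{definition}

A different choice of unit vectors costs at most $\dim Z$ multiplications by constants of modulus $1$. We absorb such costs without comment.

Suppose that a finite group $H$ acts unitarily on $Z$ and permutes the lines of a frame, and let $\chi$ be a linear character of $H$. In the span of one orbit of lines, the $\chi$-eigenspace is spanned by the orthogonal projection of any one of those lines. Hence the nonzero projections of the lines form a frame of the $\chi$-eigenspace of $Z$, with at most one line for each orbit. We call it the \textbf{induced frame}.

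Suppose also that $H$ permutes the summands of an orthogonal decomposition $Z=\bigoplus Y$, with stabilizers $H_Y$. Projecting onto one summand from each orbit and rescaling gives a unitary isomorphism
\begin{equation}\label{localize}
Z^H\cong\bigoplus_{Y\text{ modulo }H}Y^{H_Y}.
\end{equation}
It respects the frames induced by any $H$-stable frame that refines the decomposition.

\begin{lemma}\label{split}
Let an abelian group $A$ of order at most $q^d$ act unitarily on $Z$, permuting a frame. The change of coordinates, in either direction, between this frame and the union of the induced frames of the eigenspaces of $A$ costs $O(d\lambda\dim Z)$.
\end{lemma}

\begin{proof}
We may assume that the lines form one orbit. Let $y$ be a unit vector in one of them and let $A'$ be the stabilizer of that line. Extend the character by which $A'$ acts on $y$ to a character $\chi$ of $A$. The vectors $\chi(a)^{-1}ay$, $a\in A/A'$, form an orthonormal basis, and in it the change of coordinates is the unitary DFT on $A/A'$. Now use (C1).
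\end{proof}

\subsection{Representations of the general linear group}
Put $\F=\F_q$, $G_m=GL_m(\F)$ and $G=G_n$. Let $e_1,\dots,e_n$ be the standard basis of $V=\F^n$, and let $V_k$ be the span of $e_1,\dots,e_k$. Let $U$ be the upper unitriangular group. Since $\prod_{i\ge1}(1-2^{-i})>1/4$,
\begin{equation}\label{order}
|U|^2q^n=q^{n^2}\le4|G|.
\end{equation}
For a subgroup $N$ write $\eps_N=|N|^{-1}\sum_{x\in N}x$. Fix a nontrivial additive character $\psi$ of $\F$.

A composition $\alpha=(\alpha_1,\dots,\alpha_l)$ of $n$ into positive parts divides $\{1,\dots,n\}$ into consecutive blocks. Let $D(\alpha)$ be the set of partial sums $\alpha_1+\dots+\alpha_i$ with $1\le i<l$. Let $G_\alpha$ be the block diagonal subgroup, and let $N_\alpha\le U$ be the unipotent radical of the block upper triangular subgroup. Define
$$\psi_\alpha(u)=\psi\Big(\sum_{k\notin D(\alpha)}u_{k,k+1}\Big),\qquad E_\alpha=\frac1{|U|}\sum_{u\in U}\psi_\alpha(u)^{-1}u.$$
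If $E$ and $E'$ are the idempotents of linear characters of two subgroups of $G$, then the nonzero lines $\C EgE'$ form the frame of $E\C[G]E'$ induced by the lines $\C g$. We call it the \textbf{standard frame}.

Write $\circ$ for parabolic induction. For class functions $\kappa_i$ on $G_{d_i}$, the value of $\kappa_1\circ\dots\circ\kappa_r$ at $g$ is the sum of $\prod_i\kappa_i(g_i)$ over the $g$-stable flags with successive quotients of dimensions $d_1,\dots,d_r$, where $g_i$ is the action of $g$ on the $i$th quotient. Give a cuspidal irreducible representation of $G_d$ the degree $d$. Let $\mathcal S_m$ be the set of multisets of cuspidal irreducible representations with total degree $m$. We write unions of multisets additively. The following facts are classical \cite{Green,Gelfand,Zel}.
\begin{itemize}
\item[(R1)] The product $\circ$ is associative and commutative. For $s=c_1+\dots+c_r\in\mathcal S_m$ let $I_s=c_1\circ\dots\circ c_r$, with character $\chi_s$. Each irreducible representation of $G_m$ occurs in $I_s$ for exactly one $s$, its \textbf{cuspidal support}.
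\item[(R2)] The idempotent $E_{(m)}\in\C[G_m]$ has rank one on every $I_s$.
\item[(R3)] The cuspidal representations $c$ of degree $d$ correspond bijectively to the Frobenius orbits of size $d$ of characters of $\F_{q^d}^\times$. If $\theta_c$ lies in the orbit of $c$, then
$$\chi_c=\sum_{x\in\F_{q^d}^\times}\theta_c(x)\,\kappa_{d,x}.$$
Here $\kappa_{d,x}$ is the following class function on $G_d$. Let $\pi$ be the minimal polynomial of $x$ over $\F$. Then $\kappa_{d,x}(g)=0$ unless the characteristic polynomial of $g$ is a power of $\pi$, in which case
$$\kappa_{d,x}(g)=(-1)^{d-1}\prod_{i=1}^{l-1}(1-q^{i\deg\pi}),\qquad l=\frac{\dim\ker\pi(g)}{\deg\pi}.$$
\end{itemize}
By (R3) there are as many cuspidal representations of degree $d$ as there are monic irreducible polynomials $\pi\ne t$ of degree $d$ in $\F[t]$. Hence $|\mathcal S_m|=q^m-q^{m-1}$ for $m\ge1$.

Let $z_s\in\C[G_m]$ be the central idempotent that selects the irreducible representations with cuspidal support $s$. If $N$ is the unipotent radical of any parabolic subgroup of $G_m$ with Levi factor $G_{m_1}\times\dots\times G_{m_r}$, then
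\begin{equation}\label{supportrule}
z_s\,\eps_N=\eps_N\sum_{\substack{s_1+\dots+s_r=s\\ s_i\in\mathcal S_{m_i}}}z_{s_1}\otimes\dots\otimes z_{s_r}.
\end{equation}
Indeed, let $\rho$ be irreducible. By Frobenius reciprocity and (R1), the cuspidal supports of the factors of any constituent of the $N$-fixed space of $\rho$ add up to that of $\rho$. So both sides have the same image under $\rho$.

The \textbf{Gel'fand--Graev Hecke algebra} is $\HH_m=E_{(m)}\C[G_m]E_{(m)}$, with $\HH_0=\C$. By (R1) and (R2) the elements $z_sE_{(m)}$ form a basis of it, and each $h\in\HH_m$ has the expansion
\begin{equation}\label{hhat}
h=\sum_{s\in\mathcal S_m}\hat h(s)\,z_sE_{(m)},\qquad \hat h(s)=\sum_gh(g)\chi_s(g).
\end{equation}

\begin{definition}
The \textbf{Bessel transform} on $\HH_m$ takes the coordinates of $h$ in the standard frame to the numbers $\hat h(s)$, $s\in\mathcal S_m$.
\end{definition}

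\section{The Row-by-Row Approach}\label{approach}

The algorithm has three steps.
\begin{itemize}
\item[I.] Split $f$ into $|U|^2$ elements, each in some space $E_\alpha\C[G]E_\beta$.
\item[II.] Identify each such space with a sum of tensor products of the algebras $\HH_m$, and apply the Bessel transform to every factor.
\item[III.] Convert the result into matrix entries by a block diagonal matrix whose blocks have bounded size on average.
\end{itemize}

\subsection{Splitting along the rows}
For $1\le k<n$ and $\xi\in(V/V_k)^*$ put $r_k(\xi)=1+e_k\xi$. These matrices form an abelian group $R_k\cong(V/V_k)^*$. The product $U_k=R_1\cdots R_k$ is the group of elements of $U$ that differ from the identity only in the first $k$ rows, and we set $U_0=1$. The primitive idempotents of $\C[R_k]$ are
$$\eps_{k,v}=\frac1{|R_k|}\sum_\xi\psi(-\xi(v))\,r_k(\xi),\qquad v\in V/V_k.$$
Let $K_k\le G$ be the pointwise stabilizer of $V_k$. It contains $R_k$, and
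\begin{equation}\label{conj}
x\,r_k(\xi)\,x^{-1}=r_k(\xi x^{-1}),\qquad x\,\eps_{k,v}\,x^{-1}=\eps_{k,xv}\qquad(x\in K_k).
\end{equation}
In particular $K_k$ commutes with $\eps_{i,0}$ and $\eps_{i,e_{i+1}}$ for all $i<k$.

For $0\ne v\in V/V_k$ choose $a_{k,v}\in K_k$ taking $e_{k+1}+V_k$ to $v$, and put $v^\circ=e_{k+1}+V_k$. Put $a_{k,0}=1$ and $0^\circ=0$. Then $\eps_{k,v}=a_{k,v}\eps_{k,v^\circ}a_{k,v}^{-1}$ for all $v$. A sequence $\bv=(v_1,\dots,v_{n-1})$ with $v_k\in V/V_k$ has \textbf{type} $\alpha=\alpha(\bv)$ if $D(\alpha)=\{k:v_k=0\}$. In that case $E_\alpha=\prod_k\eps_{k,v_k^\circ}$. We put $a_\bv=a_{1,v_1}\cdots a_{n-1,v_{n-1}}$.

\begin{lemma}\label{stepone}
The elements $a_\bv E_{\alpha(\bv)}a_\bv^{-1}$ are mutually orthogonal self-adjoint idempotents with sum $1$. Given $f\in\C[G]$, the coordinates of all the elements
$$f_{\bv,\bw}=E_{\alpha(\bv)}\,a_\bv^{-1}\,f\,a_\bw\,E_{\alpha(\bw)}$$
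in the standard frames can be computed at cost $O(n^2\lambda|G|)$. There are $|G|$ such coordinates in all.
\end{lemma}

\begin{proof}
Let $E=\prod_{i<k}\eps_{i,v_i^\circ}$. Since $E$ commutes with $K_k$,
$$E=\sum_{v\in V/V_k}E\,\eps_{k,v}=\sum_{v\in V/V_k}a_{k,v}\,(E\,\eps_{k,v^\circ})\,a_{k,v}^{-1}.$$
Iterating shows that the idempotents have sum $1$. They are self-adjoint, so they are mutually orthogonal.

We compute in $n-1$ rounds on the left, followed by $n-1$ rounds on the right. Before round $k$ on the left we hold a list of elements $y\in E\C[G]$, with $E$ as above. Left multiplication by $R_k$ permutes the standard frame of $E\C[G]$. Lemma \ref{split} therefore gives the components $\eps_{k,v}y$ in the frames formed by the lines $\C\eps_{k,v}Eg$. Left multiplication by $a_{k,v}^{-1}$ is unitary and carries this frame to the standard frame of $E\eps_{k,v^\circ}\C[G]$. So we have the coordinates of the elements $a_{k,v}^{-1}\eps_{k,v}y=E\eps_{k,v^\circ}a_{k,v}^{-1}y$, which form the next list. The rounds on the right work in the same way, in spaces $E_\alpha\C[G]E$. The total dimension is $|G|$ throughout, so each round costs $O(n\lambda|G|)$.
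\end{proof}

\subsection{Reduction to the Gel'fand--Graev Hecke algebras}
Fix compositions $\alpha$ and $\beta$ of $n$. Let $\mu=(\mu_{ij})$ be a matrix of nonnegative integers with row sums $\alpha$ and column sums $\beta$. Cut the $i$th block of $\alpha$ into consecutive intervals $I_{ij}$ of lengths $\mu_{ij}$, arranged in order of \emph{decreasing} $j$. Cut the $j$th block of $\beta$ into consecutive intervals $J_{ij}$ of lengths $\mu_{ij}$, in order of decreasing $i$. Put
$$G_\mu=\prod_{i,j}G_{\mu_{ij}},\qquad E_\mu=\bigotimes_{i,j}E_{(\mu_{ij})},\qquad \HH_\mu=E_\mu\C[G_\mu]E_\mu=\bigotimes_{i,j}\HH_{\mu_{ij}}.$$
For $h=(h_{ij})\in G_\mu$ let $[h]\in G$ have the submatrix $h_{ij}$ in position $I_{ij}\times J_{ij}$ and zeros elsewhere. Then $w=[1]$ is a permutation matrix, and $[h]=\iota(h)w=w\iota'(h)$ for block diagonal embeddings $\iota\colon G_\mu\to G_\alpha$ and $\iota'\colon G_\mu\to G_\beta$. Define a linear map on $\C[G_\mu]$ by
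$$\Xi_\mu(h)=E_\alpha\,[h]\,E_\beta.$$
Since $E_\alpha\iota(E_\mu)=E_\alpha$ and $\iota'(E_\mu)E_\beta=E_\beta$, we have $\Xi_\mu(E_\mu hE_\mu)=\Xi_\mu(h)$. For $\alpha=\beta$ the next lemma is a form of Thiem's basis theorem \cite{Thiem}.

\begin{lemma}\label{cells}
The maps $\Xi_\mu$ define an isomorphism $\bigoplus_\mu\HH_\mu\to E_\alpha\C[G]E_\beta$ that matches the lines of the standard frames. On each line it multiplies norms by a factor between $|G|^{-1/2}$ and $|G|^{1/2}$.
\end{lemma}

\begin{proof}
The monomial matrices form a set of representatives for $U\backslash G/U$. Let $g$ be one, with $ge_l=t_le_{\sigma(l)}$. Then $E_\alpha gE_\beta\ne0$ if and only if $\psi_\alpha(gug^{-1})=\psi_\beta(u)$ for all $u\in U\cap g^{-1}Ug$. Call a pair $(l,l')$ \emph{$\beta$-linked} if $l'=l+1$ and $l\notin D(\beta)$. Testing on root subgroups turns the condition into the following one.
\begin{itemize}
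\item[($*$)] Whenever $l<l'$ and $\sigma(l)<\sigma(l')$, the pair $(l,l')$ is $\beta$-linked if and only if $(\sigma(l),\sigma(l'))$ is $\alpha$-linked, and in that case $t_l=t_{l'}$.
\end{itemize}

Suppose that ($*$) holds. If $(l,l+1)$ is $\beta$-linked, then either $\sigma(l+1)<\sigma(l)$ or these two indices lie in one block of $\alpha$. Thus the number of the $\alpha$-block containing $\sigma(l)$ is weakly decreasing along each block of $\beta$. The same holds for $\sigma^{-1}$, with $\alpha$ and $\beta$ exchanged. Let $\mu_{ij}$ count the $l$ in block $j$ of $\beta$ with $\sigma(l)$ in block $i$ of $\alpha$. It follows that $\sigma(J_{ij})=I_{ij}$. So $g=[h]$ for a unique $\mu$ and a unique monomial $h\in G_\mu$.

Conversely, let $g=[h]$ with $h$ monomial. By the ordering of the intervals, $\sigma$ reverses every $\beta$-linked pair that is not inside one $J_{ij}$, and $\sigma^{-1}$ reverses every $\alpha$-linked pair that is not inside one $I_{ij}$. So ($*$) constrains only pairs inside one $J_{ij}$, and it is equivalent to $E_\mu hE_\mu\ne0$. This matches the two frames.

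Finally, a nonzero $E_\alpha gE_\beta$ has norm $|UgU|^{-1/2}$, which lies between $|G|^{-1/2}$ and $1$. The same bounds hold for a nonzero $E_\mu hE_\mu$.
\end{proof}

An \textbf{array} of shape $\mu$ is a family $\bs=(s_{ij})$ with $s_{ij}\in\mathcal S_{\mu_{ij}}$. Its \textbf{margins} are the sequence $\br=(\sum_js_{ij})_i$ of its row sums and the sequence $\br'=(\sum_is_{ij})_j$ of its column sums. Put $z_\bs=\bigotimes z_{s_{ij}}$ and $y_\bs=\Xi_\mu(z_\bs E_\mu)=\Xi_\mu(z_\bs)$.

A sequence $\br=(r_i)$ with $r_i\in\mathcal S_{\alpha_i}$ is said to have type $\alpha$. The central idempotent $z_\br=\bigotimes z_{r_i}$ of $\C[G_\alpha]$ commutes with $E_\alpha=\eps_{N_\alpha}\bigotimes_i E_{(\alpha_i)}$. Hence the elements $E_\br=z_\br E_\alpha$ are mutually orthogonal self-adjoint idempotents with sum $E_\alpha$.

\begin{lemma}\label{margins}
For $\br$ of type $\alpha$ and $\br'$ of type $\beta$, the elements $y_\bs$ with margins $(\br,\br')$ form a basis of $E_\br\C[G]E_{\br'}$.
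\end{lemma}

\begin{proof}
By Lemma \ref{cells} and \eqref{hhat}, the $y_\bs$ of all shapes $\mu$ together form a basis of $E_\alpha\C[G]E_\beta$. This space is the direct sum of the spaces $E_\br\C[G]E_{\br'}$. It therefore suffices to show that $z_\br y_\bs=y_\bs=y_\bs z_{\br'}$ when $\bs$ has margins $(\br,\br')$.

The group $N=G_\alpha\cap wN_\beta w^{-1}$ has its free entries in the positions $I_{ij}\times I_{ij'}$ with $j<j'$. So it is the unipotent radical of a parabolic subgroup of $G_\alpha$ with Levi factor $\iota(G_\mu)$. As $\psi_\beta$ is trivial on $N_\beta$, we have $\eps_NwE_\beta=wE_\beta$. Hence
$$y_\bs=E_\alpha\,\eps_N\,\iota(z_\bs)\,wE_\beta.$$
Applying \eqref{supportrule} in each factor of $G_\alpha$ gives $z_\br\eps_N\iota(z_\bs)=\eps_N\iota(z_\bs)$, and so $z_\br y_\bs=y_\bs$. The other identity follows in the same way, using $G_\beta\cap w^{-1}N_\alpha w$ and $\iota'$.
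\end{proof}

\begin{example}
Let $n=2$. There are $q-1$ sequences $\bv$ of type $(2)$ and one of type $(1,1)$. The space $E_\alpha\C[G]E_\beta$ is $\HH_2$ if $\alpha=\beta=(2)$. It is $\HH_1\otimes\HH_1$ if $\alpha\ne\beta$, and it is two copies of $\HH_1\otimes\HH_1$ if $\alpha=\beta=(1,1)$. The dimensions add up to
$$(q-1)^2(q^2-q)+2(q-1)^3+2(q-1)^2=|GL_2(\F_q)|.$$
\end{example}

\subsection{The two main estimates}
The cost of Step II is governed by the following theorem, which is proved in Section \ref{besselsec}.

\begin{theorem}\label{bessel}
For $m\ge1$, the Bessel transform on $\HH_m$ costs $O(m^2\lambda\dim\HH_m)$.
\end{theorem}

For Step III, let $m_\alpha$ be the number of sequences $\bv$ of type $\alpha$, and let $b(\br,\br')$ be the number of arrays with margins $(\br,\br')$. The next lemma is proved in Section \ref{counts}.

\begin{lemma}\label{blocks}
With $\br$ and $\br'$ ranging over the sequences of types $\alpha$ and $\beta$,
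$$\sum_{\alpha,\beta}m_\alpha m_\beta\sum_{\br,\br'}b(\br,\br')^2=O(|G|).$$
\end{lemma}

\section{The Complexity of the Fourier Transform on $GL_n(\F_q)$}\label{complexity}

We first choose the representations. Give each irreducible representation $\rho$ of $G$ an invariant inner product. For each $\br$, of any type, choose an orthonormal basis $\mathcal B(\rho,\br)$ of the image of $\rho(E_\br)$. By Lemma \ref{stepone}, the vectors
$$\rho(a_\bv)x,\qquad x\in\mathcal B(\rho,\br),\quad \br\text{ of type }\alpha(\bv),$$
form an orthonormal basis of the space of $\rho$. Let $\RR$ be the resulting complete set of unitary matrix representations.

\begin{theorem}[cf. Theorems \ref{main}--\ref{unbounded}]\label{total}
In either setting of Section \ref{background}, the Fourier transform on $G=GL_n(\F_q)$ at $\RR$ costs $O(n^2\lambda|G|)$.
\end{theorem}

\begin{proof}
\emph{Step I.} Compute the elements $f_{\bv,\bw}$ by Lemma \ref{stepone}.

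\emph{Step II.} Pull each $f_{\bv,\bw}$ back to $\bigoplus_\mu\HH_\mu$. By Lemma \ref{cells} and (C2) this costs $O(n^2\lambda)$ per coordinate. In each $\HH_\mu$ apply the Bessel transform along one tensor factor after another. By Theorem \ref{bessel} this costs $O(\lambda\sum\mu_{ij}^2)=O(n^2\lambda)$ per coordinate. We now have the coefficients in the expansions
$$f_{\bv,\bw}=\sum_\bs\gamma_{\bv,\bw}(\bs)\,y_\bs.$$

\emph{Step III.} Fix $\bv,\bw$, and fix $\br,\br'$ of types $\alpha(\bv),\alpha(\bw)$. For $x\in\mathcal B(\rho,\br)$ and $x'\in\mathcal B(\rho,\br')$, the corresponding entry of $\rho(f)$ is
$$\langle\rho(f)\rho(a_\bw)x',\rho(a_\bv)x\rangle=\langle\rho(f_{\bv,\bw})x',x\rangle=\sum_\bs\gamma_{\bv,\bw}(\bs)\,\langle\rho(y_\bs)x',x\rangle.$$
By Lemma \ref{margins} only the $b(\br,\br')$ arrays with margins $(\br,\br')$ contribute. The number of triples $(\rho,x,x')$ is $\dim E_\br\C[G]E_{\br'}$, which is also $b(\br,\br')$. The operator $\rho(y_\bs)$ is a product of orthogonal projections and a unitary operator, so the constants $\langle\rho(y_\bs)x',x\rangle$ have modulus at most $1$. By (C3) these entries cost at most $2b(\br,\br')^2$. By Lemma \ref{blocks} the whole step costs $O(|G|)$.
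\end{proof}

If $G$ is trivial there is nothing to compute. Otherwise \eqref{order} gives $n^2\log q\le3\log|G|$. The first setting of Theorem \ref{total} thus proves Theorem \ref{main} and, together with the lower bound of \cite{BC}, Theorem \ref{bounded}. The second setting proves Theorem \ref{unbounded}.

\section{The Bessel Transform}\label{besselsec}

In this section we prove Theorem \ref{bessel}, writing $n$ for $m$. Since $\dim\HH_n\ge q^n/2$, the bound to be proved is $O(n^2\lambda q^n)$. By \eqref{hhat}, $\hat h$ depends only on the sums of $h$ over the conjugacy classes. We find these sums by making $h$ invariant under conjugation by larger and larger groups. Each enlargement is a Fourier transform on one of the groups $R_k$. We then pass from the class sums to $\hat h$ by means of (R3).

\subsection{Abelian transforms of invariant functions}
We need a version of the Cooley--Tukey algorithm whose cost is proportional to the dimension of a space of invariants. The idea of running an FFT on orbit representatives is familiar from crystallography \cite{TenEyck}.

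Let a finite group $H$ act by automorphisms $a\mapsto x(a)$ on a finite abelian group $A$. Suppose that $H$ also has a representation on $\C[A]$ of the form
\begin{equation}\label{affine}
x\cdot a=c_x\,x(a)\,a_x,\qquad |c_x|=1,\quad a_x\in A.
\end{equation}
For a subgroup $B\le A$ and a character $\theta$ of $B$, let $\eps_\theta\in\C[B]$ be the corresponding idempotent. The lines $\C\eps_\theta a$, for $\theta\in\widehat B$ and $a\in A/B$, form a frame $\LL(B)$ of $\C[A]$. If $B$ is $H$-stable, then $H$ permutes $\LL(B)$.

\begin{lemma}\label{equivariant}
Let $A_0\le A_1\le\dots\le A_d=A$ be $H$-stable subgroups. Assume that each $A_{i+1}/A_i$ has order at most $q$ and that $H$ acts trivially on it. Let $\Theta$ be an $H$-stable set of characters of $A_0$, and let $Z=\bigoplus_{\theta\in\Theta}\eps_\theta\C[A]$. Then the change of coordinates on $Z^H$, from the frame induced by $\LL(A)$ to the frame induced by $\LL(A_0)$, costs $O(d\lambda\dim Z^H)$.
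\end{lemma}

\begin{proof}
For every $i$ the space $Z$ is spanned by lines of $\LL(A_i)$. So it suffices to pass from $\LL(B')$ to $\LL(B)$ at cost $O(\lambda\dim Z^H)$, where $B=A_i$ and $B'=A_{i+1}$.

The space $Z$ is an orthogonal sum of spaces $Y=\eps_\theta\C[B']a$, with $\theta\in\widehat B$ and $a\in A/B'$. These are permuted by $H$, and both frames refine this decomposition. By \eqref{localize} we may work in a single $Y^{H_Y}$.

The lines of $\LL(B')$ in $Y$ are the eigenlines of $B'$, and they are indexed by the extensions $\theta'$ of $\theta$ to $B'$. An element $x\in H_Y$ moves the line of $\theta'$ to the line of $\theta'\circ x^{-1}$. Since $x^{-1}(b)b^{-1}\in B$ for $b\in B'$,
$$\theta'\circ x^{-1}=\theta'\sigma_x,\qquad\text{where }\sigma_x(b)=\theta\big(x^{-1}(b)\,b^{-1}\big).$$
The character $\sigma_x$ does not depend on $\theta'$. It is trivial on $B$ because $x$ fixes $\theta$. Hence the $\sigma_x$ form a group $\Sigma$ of characters of $B'/B$. Let $T\le B'$ be the intersection of their kernels.

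For $b\in T$ the elements $b$ and $x^{-1}(b)$ act in the same way on $Y$. So multiplication by $T$ commutes with $H_Y$ on $Y$. It follows that $T$ acts on $Y^{H_Y}$ and permutes the frame induced by $\LL(B)$. On the other hand, the $H_Y$-orbits of extensions $\theta'$ are the cosets of $\Sigma$, which are the fibres of restriction to $T$. Therefore the lines of the frame induced by $\LL(B')$ are eigenlines of $T$ with distinct characters, and so they are exactly the nonzero eigenspaces of $T$.

The required change of coordinates is thus the one in Lemma \ref{split}. The subgroup $B$ acts by scalars, so after a twist by a character the action factors through $T/B$, of order at most $q$. The cost is $O(\lambda\dim Y^{H_Y})$.
\end{proof}

\subsection{A chain of spaces of invariants}
For $1\le k\le n$ let
$$P_k=\{x\in G: xe_i\in e_i+V_{i-1}\text{ for }i\le k\}=U_{k-1}K_k.$$
This group normalizes $U_{k-1}$ and $U_k$. For $0\le k<n$ put $\Pi_k=\eps_{1,e_2}\cdots\eps_{k,e_{k+1}}$, the idempotent of the restriction of $\psi_{(n)}$ to $U_k$. For $1\le k<n$ we have
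\begin{equation}\label{Pconj}
x\,\Pi_{k-1}r_k(\xi)\,x^{-1}=\Pi_{k-1}r_k(\xi x^{-1})\qquad(x\in P_k).
\end{equation}
For $x\in K_k$ this follows from \eqref{conj}. For $x\in U_{k-1}$ it holds because $x\Pi_{k-1}=\psi_{(n)}(x)\Pi_{k-1}=\Pi_{k-1}x$, because $R_k$ commutes with $\Pi_{k-1}$, and because $\xi x^{-1}=\xi$. In the same way $P_{k+1}$ commutes with $\Pi_k$.

\begin{definition}
For $0\le k<n$ let $X_k$ be the space of elements of $\Pi_k\C[G]$ fixed under conjugation by $P_{k+1}$. We give it the frame induced by the standard frame of $\Pi_k\C[G]$. A \textbf{$k$-class} is a set of the form $\{xugx^{-1}:x\in P_{k+1},\ u\in U_k\}$. It is \textbf{relevant} if it is the support of a line of this frame.
\end{definition}

The lines of the frame correspond bijectively to the relevant $k$-classes. Since $P_n=U$, the space $X_{n-1}$ is $\HH_n$ with its standard frame. At the other end, $X_0$ consists of the functions invariant under conjugation by the stabilizer of $e_1$.

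The elements $a_{k,v}$ with $v\ne0$ represent the cosets $P_k/P_{k+1}$. For $1\le k<n$ we may therefore define
$$\Psi_k\colon X_k\to X_{k-1},\qquad \Psi_ky=(q^{n-k}-1)^{-1/2}\sum_{v\ne0}a_{k,v}\,y\,a_{k,v}^{-1}.$$
The term indexed by $v$ lies in $\eps_{k,v}\Pi_{k-1}\C[G]$. So the terms are mutually orthogonal, and $\Psi_k$ is an isometry. The map $\Psi_k$ multiplies the sum over each conjugacy class of $G$ by $(q^{n-k}-1)^{1/2}$.

\subsection{Active classes}
The spaces $X_k$ are too large for our purpose, but only part of each is ever used. Given $g\in G$, regard $V$ as an $\F[t]$-module on which $t$ acts as $g$. Let $W_k(g)$ be the submodule generated by $V_k$. Let $M_k(g)=V/W_k(g)$, and let $\phi_k(g)$ be the characteristic polynomial of $g$ on $M_k(g)$. Then $\phi_{k+1}(g)$ divides $\phi_k(g)$.

If $u\in U_k$, then $ug-g$ maps $V$ into $V_k$. So $g$ and $ug$ have the same invariant subspaces containing $V_k$, and they act in the same way on the quotients. It follows that the isomorphism type of the pointed module $(M_k(g),e_{k+1})$ depends only on the $k$-class of $g$. So do $\phi_k(g)$ and $\phi_{k+1}(g)$.

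\begin{definition}
A pointed finite $\F[t]$-module $(M,e)$ is \textbf{active} if $e$ has a nonzero component in every nonzero primary component of $M$. An element $g$ is \textbf{$k$-active}, and its $k$-class is called active, if $(M_k(g),e_{k+1})$ is active. Let $X_k^+\subseteq X_k$ be the subspace of functions supported on $k$-active elements.
\end{definition}

Equivalently, $g$ is $k$-active if every irreducible factor of $\phi_{k+1}(g)$ divides $\phi_k(g)/\phi_{k+1}(g)$. Since $\phi_n(g)=1$, we have $X_{n-1}^+=\HH_n$.

The proof of the next lemma is a state feedback argument of the kind used in linear control theory.

\begin{lemma}\label{feedback}
Let $1\le k<n$. Suppose that $g,g'\in G$ agree on $W=W_k(g)$, and that $(M_{k-1}(g),e_k)\cong(M_{k-1}(g'),e_k)$. Then $g$ and $g'$ lie in the same $(k-1)$-class, and $y(g)=y(g')$ for every $y\in X_{k-1}$.
\end{lemma}

\begin{proof}
Put $W'=W_{k-1}(g)=W_{k-1}(g')\subseteq W$. The given isomorphism is a linear automorphism of $V/W'$ that intertwines $g$ with $g'$ and fixes $e_k$. It is the identity on $W/W'$, because $e_k$ generates this submodule and $g=g'$ there. Lift it to an element $x\in G$ that is the identity on $W$. Then $x\in K_k$. After replacing $g$ by $xgx^{-1}$ we may assume that $g'-g$ lies in $\Delta=\Hom(V/W,W')$.

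Regard $\Delta$ as a space of $n\times n$ matrices. It is stable under left and right multiplication by $g$, and the product of any two of its elements is zero. Let $S\in\Delta$ and $S'\in\Hom(V/W,V_{k-1})\subseteq\Delta$. Then $1+S\in K_k$ and $1+S'\in U_{k-1}$. Also $\psi_{(n)}(1+S')=1$, because $S'$ vanishes on $V_k$. Hence
$$(1+S)(1+S')\,g\,(1+S)^{-1}=g+(Sg-gS+S'g)$$
lies in the $(k-1)$-class of $g$, and every $y\in X_{k-1}$ takes the value $y(g)$ there.

It remains to show that the matrices $Sg-gS+S'g$ exhaust $\Delta$. The trace pairing identifies the dual of $\Delta$ with $\Hom(W',V/W)$. An element of the dual that annihilates all these matrices commutes with $g$ and vanishes on $V_{k-1}$. Since $V_{k-1}$ generates $W'$, it is zero.
\end{proof}

\begin{lemma}\label{active}
For $1\le k<n$ we have $\Psi_kX_k^+\subseteq X_{k-1}^+$.
\end{lemma}

\begin{proof}
Let $y\in X_k^+$ and $y'=\Psi_ky$, and suppose that $g$ is not $(k-1)$-active. Write $M_{k-1}(g)=M'\oplus M''$, where $M''$ is a nonzero primary component, $M'$ is the sum of the others, and $e_k\in M'$. Let $\widetilde W$ be the preimage of $M'$ in $V$. It contains $W_k(g)$.

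Let $R'\le R_k$ consist of the $r_k(\xi)$ with $\xi(\widetilde W)=0$. For $r\in R'$, the matrix $rg$ agrees with $g$ on $\widetilde W$ and on $V/\widetilde W$. So $M_{k-1}(rg)$ is an extension of $M''$ by $M'$. It splits, because the two characteristic polynomials are coprime. Lemma \ref{feedback} now gives $y'(rg)=y'(g)$, and hence $y'(g)=(\eps_{R'}y')(g)$.

The product $\eps_{R'}\eps_{k,v}$ equals $\eps_{k,v}$ if $v\in\widetilde W/V_k$, and it is zero otherwise. Therefore
$$y'(g)=(q^{n-k}-1)^{-1/2}\sum_{0\ne v\in\widetilde W/V_k}y(a_{k,v}^{-1}\,g\,a_{k,v}).$$
For every $g\in G$ and every $v\ne0$, the matrix $a_{k,v}$ induces an isomorphism
\begin{equation}\label{transport}
\big(M_k(a_{k,v}^{-1}ga_{k,v}),e_{k+1}\big)\cong\big(M_k(g),v\big).
\end{equation}
In the present case $M_k(g)=(M'/\F[t]e_k)\oplus M''$, and each $v$ in the sum has component zero in $M''$. So no argument of $y$ in the sum is $k$-active, and $y'(g)=0$.
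\end{proof}

For an integer $m\ge0$ put $\nu(m)=(m+1)^{\sqrt{2m}}$. For a monic polynomial with factorization $\phi=\prod\pi^{m_\pi}$ put $\nu(\phi)=\prod\nu(m_\pi)$. Then $1\le\nu(\phi)\le\nu(\phi')$ whenever $\phi$ divides $\phi'$. The following counts are proved in Section \ref{counts}.

\begin{lemma}\label{activecount}
\begin{itemize}
\item[(i)] A finite $\F[t]$-module with characteristic polynomial $\phi$ has at most $\nu(\phi)$ orbits under its automorphism group.
\item[(ii)] For $0\le k<n$, let $\Lambda_k$ be the sum of $\nu(\phi_{k+1})$ over the relevant active $k$-classes. Then $\dim X_k^+\le\Lambda_k=O(q^n)$.
\end{itemize}
\end{lemma}

\subsection{Computing the class sums}

\begin{proposition}\label{onestep}
For $1\le k<n$, the map $\Psi_k\colon X_k^+\to X_{k-1}^+$ costs $O(n\lambda q^n)$.
\end{proposition}

\begin{proof}
The space $\Pi_{k-1}\C[G]$ is the orthogonal sum of the spaces $Z_g=\Pi_{k-1}\C[R_k]g$, one for each coset $U_kg$. Conjugation by $P_k$ permutes them. By \eqref{localize},
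$$X_{k-1}\cong\bigoplus_gZ_g^{H_g},\qquad H_g=\{x\in P_k:xgx^{-1}\in U_kg\},$$
where $g$ runs over representatives of the $P_k$-orbits of cosets.

Identify $Z_g$ with $\C[R_k]$ by $\Pi_{k-1}rg\leftrightarrow r$. For $x\in H_g$ write $xgx^{-1}=u_xa_xg$, with $u_x\in U_{k-1}$ and $a_x\in R_k$. By \eqref{Pconj}, $x$ acts by
$$r_k(\xi)\longmapsto\psi_{(n)}(u_x)\,r_k(\xi x^{-1})\,a_x,$$
which has the form \eqref{affine}.

The frames $\LL(1)$ induce the given frame of $X_{k-1}$. The frame $\LL(R_k)$ consists of the lines $\C\eps_{k,v}\Pi_{k-1}g$. For $v\ne0$ such a line is the conjugate by $a_{k,v}$ of the line $\C\Pi_ka_{k,v}^{-1}ga_{k,v}$. Averaging over $P_{k+1}$ and then applying $\Psi_k$ is a multiple of averaging over $P_k$. So the isometry $\Psi_k$ carries the frame of $X_k$ bijectively onto the lines with $v\ne0$ in the frames induced by $\LL(R_k)$. In those frames the coordinates of $\Psi_ky$ are simply the coordinates of $y$, together with zeros. Our task is to change from $\LL(R_k)$ to $\LL(1)$, and we do so in two stages.

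\smallskip
\emph{Stage 1.} Fix $g$ and put $W=W_k(g)$ and $M=V/W$. For $x\in H_g$ the matrix $xg-gx$ maps $V$ into $V_k$. Let $W^{-1}=0$ and $W^j=V_k+gW^{j-1}$ for $j\ge0$, so that $W=\bigcup_jW^j$. By induction $x$ preserves each $W^j$. The surjections $W^j/W^{j-1}\to W^{j+1}/W^j$ induced by $g$ commute with $x$, and $x$ is unipotent on $W^0=V_k$. Hence $x$ is unipotent on $W$. On $M$ it acts as a module automorphism.

A group of unipotent transformations preserves a complete flag and acts trivially on its quotients. Take such a flag for $H_g$ in $W/V_k$. The annihilators of its members in $R_k\cong(V/V_k)^*$ form a chain
$$A_0=\{r_k(\xi):\xi(W)=0\}\le A_1\le\dots\le A_d=R_k,\qquad d<n,$$
that satisfies the hypotheses of Lemma \ref{equivariant}. The characters of $A_0$ are indexed by $M$. Let $\Theta$ be the set of $e\in M$ for which $(M,e)$ is active. It is $H_g$-stable. Let $Z_g'\subseteq Z_g$ be the corresponding sum of eigenspaces of $A_0$. By \eqref{transport}, for $y\in X_k^+$ the component of $\Psi_ky$ in $Z_g$ lies in $Z_g'$. Lemma \ref{equivariant} gives its coordinates in the frame induced by $\LL(A_0)$, at cost $O(n\lambda\dim(Z_g')^{H_g})$.

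We add up these dimensions. If $W\ne V$, then $0\notin\Theta$. So every line of the frame of $(Z_g')^{H_g}$ induced by $\LL(R_k)$ is the image of a line of $X_k^+$. If $W=V$, then $\phi_k=1$ on $U_kg$. So all elements of $U_kg$ are $(k-1)$-active, and $Z_g^{H_g}$ corresponds to a subspace of $X_{k-1}^+$. Thus
$$\sum_g\dim(Z_g')^{H_g}\le\dim X_k^++\dim X_{k-1}^+=O(q^n),$$
and Stage 1 costs $O(n\lambda q^n)$.

\smallskip
\emph{Stage 2.} Both $\LL(A_0)$ and $\LL(1)$ refine the decomposition of $\C[R_k]$ according to the cosets of $A_0$. The remaining change of coordinates on $Z_g^{H_g}$ is therefore a direct sum of unitary blocks, one for each $H_g$-orbit of cosets $A_0r$. The size of a block is the number of relevant $(k-1)$-classes that meet $A_0rg$, and each relevant $(k-1)$-class belongs to exactly one block.

The elements $g'\in A_0rg$ have $W_k(g')=W$, and they agree with one another on $W$ and on $V/W$. So they have the same $\phi_{k-1}$ and $\phi_k$, and either all or none of them are $(k-1)$-active. If none are, the output of the block is zero by Lemma \ref{active}, and we omit the block.

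To bound the size of a block, note that $M_{k-1}(g')$ is an extension of $M$ by the fixed cyclic module $Q=W/W_{k-1}(rg)$, which is generated by $e_k$. Extensions whose classes lie in the same $\Aut(M)$-orbit on $\Ext^1_{\F[t]}(M,Q)$ give isomorphic pointed modules. By Lemma \ref{feedback} they give the same $(k-1)$-class. As $\F[t]$ is a principal ideal domain, $\Ext^1(M,Q)$ is an $\Aut(M)$-equivariant quotient of $\Ext^1(M,\F[t])$. The latter is the dual module of $M$. It has characteristic polynomial $\phi_k(g)$, and $\Aut(M)$ induces all of its automorphisms. By Lemma \ref{activecount}(i) the block has size at most $\nu(\phi_k(g))$.

The squares of the sizes of the blocks that we keep thus add up to at most $\Lambda_{k-1}$. By (C3), Stage 2 costs $O(q^n)$.
\end{proof}

\begin{proposition}\label{classsums}
Given the coordinates of $h\in\HH_n$ in the standard frame, the sums of $h$ over all conjugacy classes of $G$ can be computed at cost $O(n^2\lambda q^n)$.
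\end{proposition}

\begin{proof}
Use Proposition \ref{onestep} to compute $y=\Psi_1\cdots\Psi_{n-1}h\in X_0^+$. The class sums of $h$ are those of $y$ multiplied by $\prod_{k=1}^{n-1}(q^k-1)^{-1/2}$. Each conjugacy class is a union of $0$-classes $\mathcal O$, and the sum of $y$ over $\mathcal O$ is $|\mathcal O|^{1/2}$ times the corresponding coordinate. Only $O(q^n)$ coordinates can be nonzero, and the constants are at most $q^{n^2}$. The result follows from (C2).
\end{proof}

\subsection{From class sums to characters}

\begin{proof}[Proof of Theorem \ref{bessel}]
Let $\mathcal T_d$ be the set of pairs $(d,x)$, where $x\in\F_{q^d}^\times$ is taken up to Frobenius conjugacy. Give such a pair the degree $d$. For a multiset $\tau$ of pairs, let $\kappa_\tau$ be the $\circ$-product of the functions $\kappa_{d,x}$ of (R3) over the members of $\tau$. For a multiset $s$ of cuspidal representations with $\deg s+\deg\tau=n$, put
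$$\Omega(s,\tau)=\sum_gh(g)\,(\chi_s\circ\kappa_\tau)(g).$$
We want the numbers $\hat h(s)=\Omega(s,\emptyset)$.

We begin with the numbers $\Omega(\emptyset,\tau)$. Each $\kappa_\tau$ is supported on matrices with a single characteristic polynomial $\phi=\prod\pi^{m_\pi}$. A pair $(d,x)$ amounts to an irreducible polynomial $\pi\neq t$ together with the positive integer $d/\deg\pi$. So the number of $\tau$ belonging to $\phi$ is $p(\phi)=\prod p(m_\pi)$, where $p(m)$ counts the partitions of $m$. This is also the number of conjugacy classes with characteristic polynomial $\phi$. By Lemma \ref{euler},
\begin{equation}\label{partitions}
\sum_{\deg\phi=j}p(\phi)\le\sum_{\deg\phi=j}p(\phi)^2=O(q^j),
\end{equation}
where $\phi$ ranges over monic polynomials prime to $t$. Hence the matrix taking the class sums of $h$ to the numbers $\Omega(\emptyset,\tau)$ has $O(q^n)$ nonzero entries. They have modulus at most $q^{2n^2}$, since $|\kappa_{d,x}|\le q^{d^2}$ and there are at most $q^{n^2}$ flags of a given type. By Proposition \ref{classsums} and (C2), all the $\Omega(\emptyset,\tau)$ cost $O(n^2\lambda q^n)$.

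For a cuspidal representation $c$ of degree $d$, (R1) and (R3) give
\begin{equation}\label{exchange}
\Omega(s+c,\tau)=\sum_{x\in\F_{q^d}^\times}\theta_c(x)\,\Omega\big(s,\tau+(d,x)\big).
\end{equation}
Call a pair $(s,\tau)$ \emph{ordered} if no member of $s$ has larger degree than a member of $\tau$. We compute $\Omega$ on all ordered pairs, by induction on the number of cuspidal members. If $(s+c,\tau)$ is ordered and $c$ has the largest degree in $s+c$, then the pairs on the right of \eqref{exchange} are ordered too. For fixed $(s,d,\tau)$, one cyclic DFT of order $q^d-1$ evaluates \eqref{exchange} for all $c$ of degree $d$.

For a given $d$ we need one DFT for each $(s,\tau)$ of total degree $n-d$ in which the members of $s$ have degree at most $d$ and those of $\tau$ have degree at least $d$. There are at most $|\mathcal T_j|$ cuspidal representations of degree $j$. So the number of these $(s,\tau)$ is at most the coefficient of $u^{n-d}$ in
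$$(1-u^d)^{-|\mathcal T_d|}\cdot\prod_{j\ge1}(1-u^j)^{-|\mathcal T_j|}.$$
The coefficient of $u^i$ in the second factor counts the multisets $\tau$ of degree $i$, and it is $O(q^i)$ by \eqref{partitions}. The first factor has nonnegative coefficients, and at $u=1/q$ it is at most $(1-q^{-d})^{-(q^d-1)}<3$. So $O(q^{n-d})$ transforms are needed. By (C1) their total cost is
$$\sum_{d=1}^nO(q^{n-d}\cdot d\lambda q^d)=O(n^2\lambda q^n).\qedhere$$
\end{proof}

\section{Dimension Counts}\label{counts}

It remains to prove Lemmas \ref{activecount} and \ref{blocks}. Both reduce to the estimate for multiplicative sums in Lemma \ref{euler}.

\subsection{The number of active classes}

\begin{proof}[Proof of Lemma \ref{activecount}]
(i) We may assume that the module is $\pi$-primary of length $m$. Write it as $\bigoplus_j(\F[t]/\pi^j)^{l_j}$. At most $\sqrt{2m}$ of the $l_j$ are nonzero. The group $GL_{l_j}(\F[t]/\pi^j)$ moves every element of the $j$th summand to one of the $j+1\le m+1$ vectors $(\pi^i,0,\dots,0)$, $0\le i\le j$. So there are at most $\nu(m)$ orbits.

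(ii) The inequality $\dim X_k^+\le\Lambda_k$ holds because $\nu\ge1$. For real $\eta\ge0$ let $X_k^+(\eta)\subseteq X_k^+$ consist of the functions supported where $\nu(\phi_{k+1})>\eta$. Then
$$\Lambda_k=\int_0^\infty\dim X_k^+(\eta)\,d\eta.$$
Let $k\ge1$ and $y\in X_k^+(\eta)$, and suppose that $(\Psi_ky)(g)\ne0$. Then $y(g')\ne0$ for some $g'=a_{k,v}^{-1}ga_{k,v}$. By \eqref{transport}, $\phi_k(g)=\phi_k(g')$, which is a multiple of $\phi_{k+1}(g')$. Hence $\nu(\phi_k(g))>\eta$. Together with Lemma \ref{active}, this shows that the injective map $\Psi_k$ sends $X_k^+(\eta)$ into $X_{k-1}^+(\eta)$. Therefore
$$\Lambda_{n-1}\le\dots\le\Lambda_1\le\Lambda_0.$$

The $0$-classes are the isomorphism classes of pointed modules $(M,e)$ of dimension $n$ with $e\ne0$ and $t$ invertible. The polynomial $\phi_1$ is the characteristic polynomial of $M/\F[t]e$. An active pointed module is a direct sum of primary pointed modules with nonzero points, and its weight $\nu(\phi_1)$ is the product of their weights. For each $\pi$ there is exactly one such summand of length $1$, and it has weight $1$. By (i) there are at most $p(m)\nu(m)$ of length $m$, each of weight at most $\nu(m)$. Since $p(m)\nu(m)^2$ grows subexponentially in $m$, Lemma \ref{euler} gives $\Lambda_0=O(q^n)$.
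\end{proof}

\subsection{The sizes of the final blocks}

\begin{proof}[Proof of Lemma \ref{blocks}]
Since $\sum_{k\in D(\alpha)}(n-k)=\sum_i(i-1)\alpha_i$, we have
$$m_\alpha=\prod_{\substack{1\le k<n\\k\notin D(\alpha)}}(q^{n-k}-1)\le|U|\,q^{-\sum_i(i-1)\alpha_i}.$$
Regard an array as a family of multisets $s_{ij}$, indexed by all $i,j\ge1$, almost all of them empty. It determines $\alpha$, $\beta$ and its margins. Put
$$\operatorname{wt}(\bs)=q^{-\frac12\sum_{i,j}(i+j-2)\deg s_{ij}}.$$
Suppose that $\bs$ and $\bs'$ have the same margins, of types $\alpha$ and $\beta$. Then $m_\alpha m_\beta\le|U|^2\operatorname{wt}(\bs)\operatorname{wt}(\bs')$, and the two arrays have the same total $\sum_{i,j}s_{ij}\in\mathcal S_n$. The sum in the lemma is therefore at most
$$|U|^2\sum_{s\in\mathcal S_n}\Big(\sum_{\bs\text{ with total }s}\operatorname{wt}(\bs)\Big)^2.$$

An array with total $s$ is determined by the multiplicities of the members of $s$ in the positions $(i,j)\ne(1,1)$. There are $l+1$ positions with $i+j-2=l$. So the square above is at most $\prod_c\Phi(q^{-\deg(c)/2})$, where $c$ runs over the distinct members of $s$ and
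$$\Phi(x)=\prod_{l\ge1}(1-x^l)^{-2(l+1)}.$$
The function $\Phi$ is analytic for $|x|<1$, and $\Phi(0)=1$. Hence $\Phi(x)\le1+O(x)$ on $[0,2^{-1/2}]$. By Lemma \ref{euler} the sum over $s$ is $O(q^n)$, and \eqref{order} completes the proof.
\end{proof}

\section{Further Directions}\label{further}

Theorem \ref{bounded} settles the order of the complexity when the constants are bounded. When they are not, Theorem \ref{unbounded} saves a factor only in $\log q$. The obstacle to a saving in $n$ is Lemma \ref{equivariant}, which handles one coordinate over $\F_q$ at a time. A version that handles many coordinates at once might lower the factor $n^2$.

We have used two features special to $GL_n$. The unitriangular group is built from abelian rows whose nontrivial characters are all conjugate, and every cuspidal representation is generic. Neither holds in general for the symplectic, orthogonal and unitary groups, so these would need further ideas. It would also be useful to bound the work of constructing our programs, and to know whether the same count is possible for representations adapted to the subgroup chain of \cite{MRW}.

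\appendix

\section{An Estimate for Multiplicative Sums}

Let $\mathcal P$ be either the set of monic irreducible polynomials other than $t$ or the set of cuspidal irreducible representations of the groups $G_d$. In both cases $\mathcal P$ has at most $q^d$ members of degree $d$, and
\begin{equation}\label{zeta}
\prod_{\pi\in\mathcal P}(1-u^{\deg\pi})^{-1}=\frac{1-u}{1-qu}.
\end{equation}

\begin{lemma}\label{euler}
Let $a\ge0$. Suppose that nonnegative numbers $f(\pi,m)$ satisfy $f(\pi,0)=1$,
$$f(\pi,1)\le1+a\,q^{-\deg(\pi)/2},\qquad f(\pi,m)\le a\,(4/3)^m\quad(m\ge2).$$
Then the sum of $\prod_\pi f(\pi,m_\pi)$ over all families $(m_\pi)$ with $\sum m_\pi\deg\pi=n$ is at most $\exp(17a)\,q^n$.
\end{lemma}

\begin{proof}
Write $d=\deg\pi$. Coefficient by coefficient, $\sum_mf(\pi,m)u^{dm}$ is at most $(1-u^d)^{-1}g_d(u)$, where
$$g_d(u)=1+a\,q^{-d/2}u^d+a\sum_{m\ge2}(4u^d/3)^m.$$
The coefficient of $u^j$ in \eqref{zeta} is at most $q^j$. So the sum in question is at most $q^n\prod_\pi g_{\deg\pi}(1/q)$. Since $4q^{-d}/3\le2/3$,
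$$g_d(1/q)\le1+a\,q^{-3d/2}+\tfrac{16}3a\,q^{-2d}\le1+7a\,q^{-3d/2}.$$
The product is therefore at most $\exp\big(7a\sum_{d\ge1}2^{-d/2}\big)\le\exp(17a)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Baum}
U.~Baum.
\newblock Existence and efficient construction of fast Fourier transforms on supersolvable groups.
\newblock {\em Comput. Complexity}, 1:235--256, 1991.

\bibitem{BC}
U.~Baum and M.~Clausen.
\newblock Some lower and upper complexity bounds for generalized Fourier transforms and their inverses.
\newblock {\em SIAM J. Comput.}, 20:451--459, 1991.

\bibitem{BCT}
U.~Baum, M.~Clausen, and B.~Tietz.
\newblock Improved upper complexity bounds for the discrete Fourier transform.
\newblock {\em Appl. Algebra Engrg. Comm. Comput.}, 2:35--43, 1991.

\bibitem{Bernstein}
J.~Bernstein.
\newblock $P$-invariant distributions on $GL(N)$ and the classification of unitary representations of $GL(N)$ (non-Archimedean case).
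\newblock In {\em Lie Group Representations II}, Lecture Notes in Math. 1041, pages 50--102. Springer, 1984.

\bibitem{BPSGO}
C.~Bruinsma, P.~M. Posta, J.~Stokvis, D.~Grinko, and M.~Ozols.
\newblock Quantum Fourier transform toolbox.
\newblock Preprint, arXiv:2608.28573.

\bibitem{Cheng}
Q.~Cheng.
\newblock Quasi-linear Fourier transforms for solvable groups and for $SL_2(\F_q)$.
\newblock Preprint, arXiv:2612.42441.

\bibitem{CN}
S.~Cheng and B.~C. Ng\^o.
\newblock On a conjecture of Braverman and Kazhdan.
\newblock arXiv:1602.05688.

\bibitem{Clausen}
M.~Clausen.
\newblock Fast generalized Fourier transforms.
\newblock {\em Theoret. Comput. Sci.}, 67:55--63, 1989.

\bibitem{CT}
J.~Cooley and J.~Tukey.
\newblock An algorithm for the machine calculation of complex Fourier series.
\newblock {\em Math. Comp.}, 19:297--301, 1965.

\bibitem{Curtis}
C.~W. Curtis.
\newblock On the Gelfand--Graev representations of a reductive group over a finite field.
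\newblock {\em J. Algebra}, 157:517--533, 1993.

\bibitem{Gelfand}
S.~I. Gel'fand.
\newblock Representations of the full linear group over a finite field.
\newblock {\em Mat. Sb. (N.S.)}, 83(125):15--41, 1970.

\bibitem{Green}
J.~A. Green.
\newblock The characters of the finite general linear groups.
\newblock {\em Trans. Amer. Math. Soc.}, 80:402--447, 1955.

\bibitem{HU}
C.~C.-Y. Hsu and C.~Umans.
\newblock A new algorithm for fast generalized DFTs.
\newblock arXiv:1707.00349.

\bibitem{Laumon}
G.~Laumon.
\newblock Correspondance de Langlands g\'eom\'etrique pour les corps de fonctions.
\newblock {\em Duke Math. J.}, 54:309--359, 1987.

\bibitem{Maslen}
D.~Maslen.
\newblock The efficient computation of Fourier transforms on the symmetric group.
\newblock {\em Math. Comp.}, 67:1121--1147, 1998.

\bibitem{MR}
D.~Maslen and D.~Rockmore.
\newblock Separation of variables and the computation of Fourier transforms on finite groups, I.
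\newblock {\em J. Amer. Math. Soc.}, 10:169--214, 1997.

\bibitem{MRW}
D.~Maslen, D.~Rockmore, and S.~Wolff.
\newblock Separation of variables and the computation of Fourier transforms on finite groups, II.
\newblock arXiv:1512.02445, 2015.

\bibitem{OAIdft}
OpenAI.
\newblock An explicit power saving for the exact discrete Fourier transform.
\newblock Preprint, github.com/openai/math, 2026.

\bibitem{OAIomega}
OpenAI.
\newblock An upper bound of $9/4$ for the matrix multiplication exponent.
\newblock Preprint, github.com/openai/math, 2026.

\bibitem{TenEyck}
L.~F. Ten~Eyck.
\newblock Crystallographic fast Fourier transforms.
\newblock {\em Acta Cryst. A}, 29:183--191, 1973.

\bibitem{Thiem}
N.~Thiem.
\newblock Unipotent Hecke algebras of $GL_n(\F_q)$.
\newblock arXiv:math/0402383.

\bibitem{Umans}
C.~Umans.
\newblock Fast generalized DFTs for all finite groups.
\newblock arXiv:1901.02536.

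\bibitem{Ye}
L.~Ye.
\newblock Depth--size tradeoffs for the Walsh--Hadamard transform.
\newblock Preprint, arXiv:2612.27217.

\bibitem{Zel}
A.~V. Zelevinsky.
\newblock {\em Representations of Finite Classical Groups: A Hopf Algebra Approach}.
\newblock Lecture Notes in Math. 869. Springer, 1981.

\bibitem{Zelingher}
E.~Zelingher.
\newblock On values of the Bessel function for generic representations of finite general linear groups.
\newblock arXiv:2211.03678.

\end{thebibliography}

\end{document}
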